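# Trade-off between the numbers of necessary I-decision rules and II-decision rules of large formal decision contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Qin studied two kinds of decision rules with object-oriented premises, called I-decision rules and II-decision rules. This paper asks whether the necessary rules of both kinds can be numerous at once. Let $F(m,n)$ be the largest product of their numbers, trivial rules excluded, over canonical formal decision contexts whose two attribute sets have sizes $m$ and $n=m+d\ge m$. For every $\eta>0$, all sufficiently large $m$ and $d\le(\frac12-\eta)m$, we prove
$$F(m,n)=(2^m+2^{d+2}-6)(2^d+m-1).$$
For $m-d\to\infty$ we prove $F(m,n)=2^n+(\max\{m,2d\}+o(m))2^m$, which shows that the constant $\frac12$ cannot be increased. In the range of the exact formula, we also show that the largest product of the sizes of the concept lattice and the property-oriented concept lattice of an $m\times n$ context is $2^n+(m+1)2^m$.

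**Keywords:** formal concept analysis, property-oriented concept lattice, necessary decision rule, Nordhaus–Gaddum inequality, maximal biclique

## 1. Introduction

Formal concept analysis, founded by Wille [1], organizes an object–attribute table into a concept lattice. Düntsch and Gediga [2] and Yao [3] attached two further lattices to the same table, the property-oriented and the object-oriented concept lattice. When the attributes are divided into conditional and decision attributes, a decision rule connects a concept of the first part with a concept of the second.

Ren et al. [4] introduced rules with an object-oriented premise and a formal concept as conclusion. Hu and Qin [5] called them I-decision rules and added II-decision rules, whose conclusions are property-oriented. A I-decision rule names decision attributes that an object must have, and a II-decision rule determines attributes that it cannot have. The methods of [5] acquire the necessary rules of each kind. With $m$ attributes of each sort, either list can have $2^m-2$ members. It is natural to ask how long the two lists can be together.

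Extremal work on concept lattices, such as [6, 7], bounds one lattice at a time. For graphs, Indzhev and Kiefer [8] and Bal, Cutler and Pebody [9] proved that the number of cliques times the number of independent sets on $n$ vertices is at most $(n+1)2^n$. Our question turns out to concern the maximal rectangles of two disjoint relations. A clique and an independent set share at most one vertex, whereas two such rectangles may share many rows.

The strongest bound we can extract from earlier work comes from the Daykin–Erdős problem on disjoint pairs [10, 11, 12]. Hunter, Milojević, Sudakov and Tomon [12, Theorem 1.3] proved the following for fixed $c,s>0$. If two families of subsets of an $n$-set have product of sizes at least $cn^s2^n$, then at most a fraction $(1+o(1))2^{-s}$ of the cross pairs are disjoint. Rectangles of disjoint relations are disjoint in their rows or in their columns, so this gives $F(m,n)\le n^{1+o(1)}2^n$.

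In this study we determine $F(m,n)$ asymptotically for all $n\ge m\to\infty$, and exactly for large $m$ when $n\le(\frac32-\eta)m$. In particular, $F(m,m)=m(2^m-2)$ for large $m$, so one of the two lists then has fewer than $\sqrt m\,2^{m/2}$ members. Like [12], the proof uses entropy. The exact values come from a structure theorem for nearly extremal pairs of relations.

Section 2 recalls the necessary notions. Section 3 translates rules into rectangles and gives the constructions. Section 4 proves the upper bounds, with the main results in Theorems 4.4 and 4.5. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Concept lattices and decision rules

A *formal context* $(U,M,I)$ consists of finite nonempty sets $U,M$ and a relation $I\subseteq U\times M$. For $O\subseteq U$, let $O^\uparrow$ be the set of attributes common to $O$. For $C\subseteq M$, let $C^\downarrow$ be the set of objects having all of $C$. Put
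$$O^\lozenge=\bigcup_{g\in O}g^\uparrow,\quad O^\square=\{x\in M: x^\downarrow\subseteq O\},\quad C^\lozenge=\bigcup_{x\in C}x^\downarrow,\quad C^\square=\{g\in U:g^\uparrow\subseteq C\}.$$
A pair $(O,C)$ is

- a *formal concept* if $O^\uparrow=C$ and $C^\downarrow=O$;
- an *object-oriented concept* if $O^\square=C$ and $C^\lozenge=O$;
- a *property-oriented concept* if $O^\lozenge=C$ and $C^\square=O$.

Its *extent* is $O$ and its *intent* is $C$. The three lattices are denoted by $L$, $L_O$ and $L_P$. Writing $\neg I$ for the complementary relation, we have [3]
$$(O,C)\in L_P(U,M,I)\iff(O,M\setminus C)\in L(U,M,\neg I).\tag{1}$$
A context is *canonical* if no row or column is empty or full. A *formal decision context* (Fdc) $(U,M,I,N,J)$ consists of contexts $(U,M,I)$ and $(U,N,J)$ with $M\cap N=\emptyset$. As in [5], both are assumed canonical.

**Definition 2.1** ([4, 5]). Let $(O,C)\in L_O(U,M,I)$ and $\emptyset\ne O\subseteq Y\ne U$. Then $(O,C)\to(Y,D)$ is a *I-decision rule* if $(Y,D)\in L(U,N,J)$, and a *II-decision rule* if $(Y,D)\in L_P(U,N,J)$. It *implies* a rule $(O',C')\to(Y',D')$ of the same kind if $O'\subseteq O$ and $Y\subseteq Y'$. A rule is *necessary* if no other rule implies it.

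Thus the trivial rules with $O=\emptyset$ or $Y=U$ are excluded for both kinds, as suggested in [5, Section 4].

### 2.2. Probabilistic tools

Logarithms have base 2. We write $H$ for entropy and $h$ for the binary entropy function. Besides subadditivity of $H$, we use two standard inequalities.

- *Han's inequality* [13]. If $B$ is a random subset of an $a$-set, $a\ge3$, then the average of $H(B\cap T)$ over all 3-subsets $T$ is at least $3H(B)/a$.
- *Harris's inequality* [14]. For a uniformly random subset of a finite set, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 2.2.** Let $Z_1,\dots,Z_r\subseteq V$. Suppose that all but at most a fraction $\theta>0$ of the subsets of $V$ are complements of unions of these sets. If $v\in V$ and no $Z_i$ equals $\{v\}$, then
$$\sum_{i:\,v\in Z_i}2^{-|Z_i|}\ge\tfrac14\log\tfrac1{2\theta}.$$

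*Proof.* Denote the sum by $\sigma$. A set that omits $v$ and meets $Z_i\setminus\{v\}$ for every $Z_i\ni v$ is not such a complement. Harris's inequality and the bound $1-u\ge2^{-2u}$ on $[0,\frac12]$ give
$$\theta\ge\tfrac12\prod_{i:\,v\in Z_i}(1-2^{1-|Z_i|})\ge2^{-1-4\sigma}.\qquad\square$$

## 3. Necessary rules and pairs of disjoint relations

### 3.1. Rules as maximal rectangles

Let $R\subseteq M\times N$. We call the elements of $M$ *rows* and those of $N$ *columns*. Write $R(x)$ for the set of columns related to $x$, and $R[y]$ for the set of rows related to $y$.

**Definition 3.1.** An *$R$-block* is a formal concept of $(M,N,R)$ with nonempty extent and intent, that is, a maximal nonempty rectangle in $R$. Its extent is called an *$R$-extent*.

The $R$-extents are the nonempty intersections of one or more sets $R[y]$. A block is determined by its extent, and also by its intent.

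**Theorem 3.2.** For an Fdc, define disjoint relations between $M$ and $N$ by
$$R=\{(x,y):x^\downarrow\subseteq y^\downarrow\},\qquad S=\{(x,y):x^\downarrow\cap y^\downarrow=\emptyset\}.$$
The necessary I-decision rules correspond bijectively to the $R$-blocks, and the necessary II-decision rules to the $S$-blocks. Every pair $(R,\neg R)$ with $(M,N,R)$ canonical arises from an Fdc.

*Proof.* We have $C^\lozenge\subseteq D^\downarrow$ if and only if $C\times D\subseteq R$. So a I-decision rule gives a nonempty rectangle $C\times D\subseteq R$, and implication of rules is containment of rectangles.

If $(C,D)$ is a block, then $C^{\lozenge\square}\times D^{\downarrow\uparrow}$ lies in $R$ and contains $C\times D$, so the two rectangles coincide. By canonicity, $(C^\lozenge,C)\to(D^\downarrow,D)$ is then a I-decision rule. Every nonempty rectangle in $R$ lies in a block, so the necessary rules are those given by blocks.

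By (1), replacing $J$ with $\neg J$ gives the statement for $S$. For the last assertion, take $U=M$, let $I$ be equality, and put $J=R$. $\square$

**Example 3.3.** In [5, Table 1], the $R$-blocks are $(ace,d_1)$, $(bcdef,d_2)$, $(ce,d_1d_2)$ and $(f,d_2d_3)$. The $S$-blocks are $(ace,d_3)$ and $(f,d_1)$. They give the nontrivial necessary rules found there.

From now on $R,S\subseteq M\times N$ are arbitrary disjoint relations, with $p$ and $q$ blocks respectively. Put $m=|M|$, $n=|N|$ and $d=n-m$. Then $F(m,n)$ is the maximum of $pq$ over pairs arising from an Fdc.

Our upper bounds hold for all disjoint pairs, and our constructions are canonical complementary pairs. Both classes are closed under transposition. We therefore assume $d\ge0$, and all results also hold with the sizes of $M$ and $N$ exchanged.

### 3.2. Constructions

Put $\Phi(m,d)=(2^m+2^{d+2}-6)(2^d+m-1)$.

**Theorem 3.4.** Each of the following is attained by a canonical relation $R$ with $S=\neg R$.

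1. If $m\ge d+2$: $p=2^m-2$ and $q=2^d+m-1$.
2. If $m\ge2d+5$: $pq=\Phi(m,d)$.
3. If $2\le d\le m$ and $j=\lfloor(m-d)/2\rfloor$: $pq\ge2^n+\bigl(2d-(2d+4)2^{-j}\bigr)2^m$.

*Proof.* (1) Let the sets $S[y]$ be the $m$ singletons and the complements of $d$ singletons.

(2) For $d=0$ use (1). For $d\ge1$, fix a row $f$ and further distinct rows $r_0,\dots,r_d,s_0,\dots,s_d$. Let $V_i\subseteq M\setminus\{f\}$ contain $r_j$ exactly when $j=i$, contain $s_j$ exactly when $j\ne i$, and contain all the remaining rows, of which there are at least two. Let the sets $S[y]$ be $V_0,\dots,V_d$ and the $m-1$ pairs $\{x,f\}$.

The $S$-extents are these pairs, all $m$ singletons, and the $2^{d+1}-1$ intersections of the $V_i$. Hence $q=2(2^d+m-1)$.

The $R$-extents are the nonempty proper subsets of $M\setminus\{f\}$ and the $2^{d+1}-1$ intersections of the sets $M\setminus V_i$. Hence $p=2^{m-1}+2^{d+1}-3$.

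(3) First let $m=d+2j$. Take as rows a $d$-set $W$ together with $e_1,\dots,e_j,f_1,\dots,f_j$. Consider the $d+j$ sets
$$\{x,f_1,\dots,f_j\}\quad(x\in W),\qquad\{e_i,f_i\}\quad(1\le i\le j).$$
Let the sets $R[y]$ be these sets and their complements, so that $p=q$.

Intersections of the complements give $2^{d+j}-2$ extents with distinct traces on $W\cup\{e_1,\dots,e_j\}$. Any of them containing some $f_i$ contains $W$. There are $d(2^j-1)$ further extents $\{x\}\cup T$, where $x\in W$ and $\emptyset\ne T\subseteq\{f_1,\dots,f_j\}$. Therefore
$$pq\ge\bigl(2^{d+j}+d2^j-d-2\bigr)^2\ge2^n+2^{d+j+1}(d2^j-d-2),$$
which is the stated bound.

For $m=d+2j+1$ we use the familiar doubling operation (see [7]). Add a row $x$ and a column $y$, put $(x,y)$ in $S$, and put all other new pairs in $R$. Each old $R$-block $(A,B)$ gives two blocks $(A\cup\{x\},B)$ and $(A,B\cup\{y\})$, and each old $S$-block survives. So $pq$ at least doubles. $\square$

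## 4. Upper bounds for the two kinds of rules

We study sequences of disjoint pairs with $m\to\infty$, $0\le d\le m$ and
$$pq\ge2^n+(m-3)2^m.\tag{2}$$
We pass to subsequences and exchange $R$ with $S$ when convenient. Error terms are uniform over the rows or columns concerned.

Put $Z_y=M\setminus R[y]$, so that $S[y]\subseteq Z_y$. Let $B$ be the intent of a uniformly random $R$-block, and $B'$ that of a uniformly random $S$-block. At most $2^{|R[y]|}$ of the $R$-blocks contain $y$, and likewise for $S$. Hence
$$\Pr[y\in B]\Pr[y\in B']\le\varepsilon:=\frac{2^m}{pq}\le\frac1{2^d+m-3}.\tag{3}$$
Let $\mu_y$ be the larger and $\nu_y$ the smaller of the two probabilities. Put
$$N_1=\{y:\Pr[y\in B]\ge\Pr[y\in B']\},\quad N_2=N\setminus N_1,\quad a=|N_1|,\quad b=|N_2|.$$

**Definition 4.1.** The sequence is *standard* if, after possibly exchanging $R$ and $S$, there are sets $K\subseteq M$ of size $o(m)$ such that:

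- (S1) $|R(f)|\le d+o(m)$ for every $f\in K$;
- (S2) every $x\in M\setminus K$ has a *private column*, meaning a column $y$ with $Z_y\setminus K=\{x\}$.

### 4.1. Attribute sets of nearly equal size

**Theorem 4.2.** If (2) holds and $d=o(m)$, then the sequence is standard.

*Proof.* **Step 1: entropy.** Subadditivity gives
$$n\le\log pq\le\sum_y\bigl(h(\mu_y)+h(\nu_y)\bigr).\tag{4}$$
Suppose that $s$ columns have $\mu_y<\frac14$. Each has $\nu_y\le\sqrt\varepsilon$ and so contributes at most $0.9$ to (4). The other columns have $\nu_y\le4\varepsilon$. Hence $s\le10n\,h(4\varepsilon)$. It follows that $\sum_yh(\nu_y)=O(\log m)$ and $s\sqrt\varepsilon=o(m\varepsilon)$. In particular,
$$\sum_{y\in T}\nu_y=o(m\varepsilon)\quad\text{whenever }|T|=o(m).\tag{5}$$

We have $H(B\cap N_1)\le a$ and $H(B\cap N_1)\le\log p\le H(B\cap N_1)+O(\log m)$. The same holds for $B',N_2,b,q$. Since $\log pq\ge a+b$, we get
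$$H(B\cap N_1),\ \log p=a+O(\log m),\qquad H(B'\cap N_2),\ \log q=b+O(\log m).\tag{6}$$
By (4), $\sum_y(1-h(\mu_y))=O(\log m)$. So all but $o(m)$ columns have $\mu_y=\frac12+o(1)$. Call these columns *balanced*.

**Step 2: the contribution of a column.** Order the balanced columns of $N_1$ by nonincreasing $|Z_y|$. Let $c_y$ count the $S$-extents contained in $Z_y$ and in no earlier $Z_{y'}$. Put
$$w_y=p2^{|Z_y|-m}=p2^{-|R[y]|},\qquad g_y=pc_y2^{-m}.$$
Then $g_y\le w_y\le1/\mu_y=2+o(1)$.

Suppose that for $r$ of these columns, the indicator of $y\in B$ has covariance below $-m^{-1/2}$ with every earlier indicator. The variance of their sum is at most $r/4-r(r-1)m^{-1/2}$, so $r=O(\sqrt m)$.

Every other $y$ has an earlier $y'$ with $\Pr[y,y'\in B]\ge\frac14-o(1)$. This forces $p2^{|Z_y\cup Z_{y'}|-m}\le4+o(1)$. Since $c_y\le2^{|Z_y|}-2^{|Z_y\cap Z_{y'}|}$ and $w_{y'}\ge w_y$, we obtain
$$g_y\le w_y-\frac{w_yw_{y'}}{4+o(1)}\le1-\frac{(w_y-2)^2}4+o(1).\tag{7}$$
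Define $w_y$ and $g_y$ symmetrically for the balanced columns of $N_2$.

Now count the pairs consisting of an $R$-block and an $S$-block. At most $2^n$ pairs have $B\subseteq N_1$ and $B'\subseteq N_2$. By (5), only $o(m)2^m$ pairs have an unbalanced column in $B\cap N_2$ or in $B'\cap N_1$. At most $2^m\sum g_y$ pairs remain. So (2) gives $\sum g_y\ge n-o(m)$.

By (7), all but $o(m)$ columns are therefore balanced with $g_y=1+o(1)$ and $w_y=2+o(1)$. Call them *tight*.

**Step 3: the set $K$.** Assume $a\ge b$. For $y,y'\in N_1$ the ratio $w_y/w_{y'}$ is a power of 2. So the tight columns of $N_1$ have a common value $|Z_y|=k+1$, and
$$p=(1+o(1))2^{m-k},\qquad c_y=(1+o(1))2^k.$$
Here $k\ge0$, and $k=b+o(m)$ by (6).

For such a column, $\mu_yp=(1+o(1))2^{|R[y]|}$. Thus all but $o(p)$ subsets of $R[y]$ are $R$-extents. Consequently, for a nonempty set $T$ of tight columns of $N_1$,
$$\Pr[T\subseteq B]=2^{\,k-|\bigcup_{y\in T}Z_y|}+o(1).\tag{8}$$

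By (6) and Han's inequality, almost all triples $T\subseteq N_1$ have $H(B\cap T)=3-o(1)$, so that $B\cap T$ is asymptotically uniform. Fix tight $y_1,y_2\in N_1$ such that this holds for $\{y_1,y_2,y\}$ for all but $o(m)$ tight $y\in N_1$.

By (8), the sets $Z_{y_1},Z_{y_2},Z_y$ have pairwise unions of size $k+2$ and total union of size $k+3$. By inclusion–exclusion,
$$Z_y=K\cup\{x_y\},\quad\text{where }K=Z_{y_1}\cap Z_{y_2}\text{ and }|K|=k.$$
Discard the earliest such $y$. Call the others, and their rows $x_y$, *good*. Good rows are distinct because $c_y>0$, so they number $a-o(m)=m-k-o(m)$. For good $y$, every extent counted by $c_y$ contains $x_y$. Hence, for every good row $x$,
$$\{x\}\cup T\text{ is an $S$-extent for }(1-o(1))2^k\text{ sets }T\subseteq K.\tag{9}$$

**Step 4: $K$ is small.** The extents in (9) have distinct intents. So $|S(x)|\ge k$, and $|S(x)\cap S(f)|\ge k-1$ for every $f\in K$. A good row lies in $Z_y$ for only one good $y$, so $|S(x)\cap N_1|=o(m)$. Thus every good row, and every row of $K$, is $S$-related to at least $b-o(m)$ columns of $N_2$.

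On the other hand, a tight column $y\in N_2$ has $q2^{-|S[y]|}=2+o(1)$, so $|S[y]|=b+o(m)$. Counting $S\cap(M\times N_2)$ in two ways gives $mb\le b^2+o(m^2)$. Since $b\le n/2$, we get $b=o(m)$ and $k=o(m)$.

All but $o(m)$ columns are now good, which proves (S1). Only $2^{o(m)}$ of the $R$-extents can therefore meet $K$. So all but a fraction $o(1)$ of the subsets of $M\setminus K$ are $R$-extents.

**Step 5: private columns.** Suppose that $t\ge1$ rows outside $K$ have no private column. Good rows have one, so $t=o(m)$. Choose a private column for each of the other rows outside $K$. The set $N_0$ of unchosen columns has size $d+k+t=o(m)$.

Give $y\in N_0$ the weight $z_y2^{-z_y}\le\frac12$, where $z_y=|Z_y\setminus K|$. Apply Lemma 2.2 in $M\setminus K$ to each of the $t$ rows and add the results. The total weight is at least $\omega t$, where $\omega\to\infty$.

Since $\sum_{y\in N_0}z_y^22^{-z_y}=o(m)$, there is a good row $x$ for which the columns $y\in N_0$ with $x\in Z_y$ have total weight at most 1. There are at least $k-1$ such columns, because $|S(x)|\ge k$. Removing them leaves at most $d+t+1$ columns, of total weight at least $\omega t-1$. Hence $d/t\to\infty$.

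Among the remaining columns, those with $2^{z_y}>d^2$ have total weight $o(1)$. So we can select $t+1$ columns of $N_0$ with $2^{z_y}\le d^2$. An $S$-block contains a chosen private column, or a selected column, or neither. Counting extents in the first two cases and intents in the third gives
$$q\le(m+1)2^k+(t+1)d^22^k+2^{d+k-1}.$$
As $p\le2^{m-k}+2^{o(m)}$, we obtain $pq\le2^m\bigl(m+(\frac12+o(1))2^d\bigr)$. This contradicts (2), because $d\to\infty$. So (S2) holds. $\square$

### 4.2. Attribute sets of different sizes

**Theorem 4.3.** Suppose that (2) holds and $cm\le d\le m$ for a fixed $c>0$. Along a subsequence, one of the following holds.

1. The sequence is standard and $pq\le2^n+(m+O(1))2^m$.
2. $pq\le2^n+\bigl(d+\max\{d,m/2\}+o(m)\bigr)2^m$.

*Proof.* **Step 1: setting.** By (3), $\nu_y\le2^{-d/2}$. So all but a fraction $2^{-\Omega(m)}$ of the pairs of blocks have $B\subseteq N_1$ and $B'\subseteq N_2$. Since $pq\ge2^{a+b}$, all but a fraction $2^{-\Omega(m)}$ of the subsets of $N_1$ are intents of $R$-blocks. The same holds for $N_2$ and $S$.

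Put $k=m-a\ge0$ and $l=m-b\ge0$, so that $a=d+l$ and $b=d+k$. Each $y\in N_1$ lies in more than $2^{a-2}$ of the $R$-blocks, so $|Z_y|\le k+1$.

Call an $S$-extent *extra* if it is not an intersection of sets $S[y]$ with $y\in N_2$, the empty intersection being $M$. Define extra $R$-extents using $N_1$ in the same way. Let there be $2^kG_1$ extra $S$-extents and $2^lG_2$ extra $R$-extents.

An extra $S$-extent lies in some $Z_y$ with $y\in N_1$. So $G_1\le2a$, and likewise $G_2\le2b$. Hence
$$pq\le(2^a+2^lG_2)(2^b+2^kG_1)=2^n+(G_1+G_2+o(1))2^m.\tag{10}$$

For each $y\in N_1$ choose, if possible, a row $x_y$ with $N_1\setminus R(x_y)=\{y\}$. Suppose this fails for $t$ columns, and let $K$ be the set of the $k+t$ unchosen rows. Then $Z_y\subseteq K\cup\{x_y\}$, with $x_y$ omitted if it does not exist.

Put $z_x=|N_1\setminus R(x)|$. For each of the $t$ columns, Lemma 2.2 gives $\sum_{x\in Z_y}2^{-z_x}=\Omega(m)$. Since $\sum_xz_x2^{-z_x}\le m/2$, we have $t=O(1)$. Moreover, if $t\ge1$, then $\Omega(m)$ rows of $K$ have $z_x\le\sqrt m$.

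Call $R$ *regular* if $z_f>\sqrt m$ for all $f\in K$. In that case $t=0$, and we put
$$K'=\{f\in K:|R(f)\cap N_1|\ge l-\sqrt m\},\qquad\alpha=2^{-|K'|}.$$
Define regularity of $S$ symmetrically, with sets $Q,Q'$ in place of $K,K'$. In all cases $|Q|=l+O(1)$. Each estimate below also has a symmetric version.

**Step 2: bounds for $G_1$.** Suppose that $R$ is not regular. Remove from $K$ some $t+1$ rows with $z_x\le\sqrt m$, leaving a set $K_0$ of size $k-1$. All but $O(\sqrt m)$ columns $y\in N_1$ have $Z_y\subseteq K_0\cup\{x_y\}$. These sets $Z_y$ have at most $(a+1)2^{k-1}$ subsets in total, and each of the others has at most $2^{k+1}$. Thus
$$G_1\le a/2+o(m).\tag{11}$$

Suppose that $R$ is regular. An extra $S$-extent is a subset of $K$, or has the form $\{x_y\}\cup T$ with $T\subseteq K\setminus R[y]$. So
$$G_1\le1+\sum_{y\in N_1}2^{-|K\cap R[y]|}.\tag{12}$$
For $K'\neq\emptyset$, convexity gives $2^{-s}\le1-(1-\alpha)s/|K'|$ when $0\le s\le|K'|$. Taking $s=|K'\cap R[y]|$ and summing, we get
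$$G_1\le1+a-(1-\alpha)(l-\sqrt m)=d+\alpha l+o(m).\tag{13}$$
This also holds for $K'=\emptyset$.

**Step 3: bounds for $G_2$ when $R$ is regular.** An extra $R$-extent $A$ lies in some $R[y]$ with $y\in N_2$, so it has at most one row outside $Q$. There are $O(2^l)$ subsets of $Q$. Consider those $A$ with exactly one row outside $Q$. That row is $R$-related to at most one column of $N_2$.

If $A$ contains some $f\in K\setminus K'$, its intent is a subset of $R(f)\cap N_1$ together with at most one further column. There are at most $m(n+1)2^{l-\sqrt m}=o(2^l)$ such $A$.

If $A\cap K=\emptyset$, consider $\bigcap\{R[y]:y\in N_1,\ x_y\notin A\}$. Outside $K$ this set agrees with $A$. Since $A$ is extra, the set contains some $f\in K$. Then $A$ contains $x_y$ for every $y\in N_1\setminus R(f)$, which prescribes more than $\sqrt m$ of its rows. There are at most $m^22^{|Q|+1-\sqrt m}=o(2^l)$ such $A$.

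All the remaining $A$ satisfy $\emptyset\ne A\cap K\subseteq K'$. In particular,
$$K'=\emptyset\ \Longrightarrow\ G_2=O(1).\tag{14}$$

Now let $S$ be regular too, so that $|Q|=l$. Put $j=|K\cap Q|$ and $i=|K'\cap Q|\le j$. For at most $|K'|2^l$ of the remaining $A$, the row outside $Q$ belongs to $K'$. For the others it belongs to $M\setminus(K\cup Q)$, a set of size $d+j$. These number at most
$$(d+j)(2^i-1)2^{l-j}\le\bigl((1-\alpha)d+|K'|\bigr)2^l.$$
Here we used $(2^i-1)2^{-j}\le1-2^{-i}\le1-\alpha$ and $j(2^i-1)2^{-j}\le i$. Therefore
$$G_2\le(1-\alpha)d+2|K'|+O(1).\tag{15}$$

**Step 4: the cases.** Suppose that $R$ is regular and $K'=\emptyset$. Then (10), (12) and (14) give the bound in alternative 1. By (2), (10) and (14), also $G_1\ge m-O(1)$. Now (12) forces $k=O(1)$ and $|R(f)\cap N_1|=O(1)$ for every $f\in K$. This gives (S1), and $y$ is a private column of $x_y$, so alternative 1 holds. The symmetric case is the same.

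Outside these two cases, a regular $R$ has $\alpha\le\frac12$, so (13) gives $G_1\le(a+d)/2+o(m)$. The same applies to $S$. Three cases remain.

- One relation is not regular. By (11), $G_1+G_2\le(a+b+d)/2+o(m)=d+m/2+o(m)$.
- Both are regular and, say, $|K'|\le\sqrt m$. By (13) and (15), $G_1+G_2\le\alpha a+(1-\alpha)2d+o(m)$, where $a\le m$ and $\alpha\le\frac12$.
- Both are regular and $|K'|,|Q'|>\sqrt m$. By (13), $G_1+G_2\le2d+o(m)$.

In each case (10) gives alternative 2. $\square$

### 4.3. The extremal values

**Theorem 4.4.** Let $n=m+d$.

1. For every $\eta>0$ there is $m_0$ such that, for $m\ge m_0$ and $0\le d\le(\frac12-\eta)m$,
$$F(m,n)=(2^m+2^{d+2}-6)(2^d+m-1).$$
2. If $m\to\infty$ and $0\le d\le m$, then
$$F(m,n)\le2^n+\bigl(\max\{m,2d\}+o(m)\bigr)2^m.$$
Equality holds if also $m-d\to\infty$.

*Proof.* (1) Theorem 3.4(2) gives the lower bound. Suppose that there are disjoint pairs in this range with $m\to\infty$ and $pq>\Phi(m,d)$. Then
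$$pq\ge2^m(2^d+m-1-o(1)),\tag{16}$$
so (2) holds. Pass to a subsequence on which $d/m$ converges. Alternative 2 of Theorem 4.3 contradicts (16). So by Theorems 4.2 and 4.3 we may assume that the sequence is standard.

Put $k=|K|$ and choose a private column $y_x$ for each $x\notin K$. An $S$-block containing $y_x$ has its extent inside $K\cup\{x\}$. This accounts for at most $(m-k+1)2^k-1$ blocks. Any other $S$-block has its intent among the remaining $d+k$ columns, which accounts for at most $2^{d+k}-1$ blocks. Together with (S1), this gives
$$q+2\le2^k(2^d+m+1-k),\qquad p\le2^{m-k}+2^{d+o(m)}.\tag{17}$$
Since $2^{2d+o(m)}=o(2^m)$, we have $pq\le2^{m-k}q+o(2^m)$. Thus
$$2^d+m-1-o(1)\le q2^{-k}\le2^d+m+1-k-2^{1-k}.$$
It follows that $k\le1$. As $q$ is an integer, $q=2^k(2^d+m-1)$, and both counts of $S$-blocks are attained.

Hence every nonempty subset of each $K\cup\{x\}$ is the extent of an $S$-block containing a chosen column. Also, each unchosen column $y$ forms the intent $\{y\}$ of an $S$-block, so $S[y]\not\subseteq K$. Consequently no set $R[y]$ contains $M\setminus K$. At most $2^{m-k}-2$ of the $R$-extents therefore avoid $K$.

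If $k=0$, then $pq\le(2^m-2)(2^d+m-1)\le\Phi(m,d)$.

If $K=\{f\}$, the chosen column in the $S$-block with extent $\{x,f\}$ must be $y_x$. So $R(f)$ lies among the $d+1$ unchosen columns. Then $p\le(2^{m-1}-2)+(2^{d+1}-1)$, and again $pq\le\Phi(m,d)$. Both cases contradict the assumption.

(2) For the upper bound we may assume that (2) holds and that $d/m$ converges. If the limit is zero, apply part 1. Otherwise apply Theorem 4.3. For the lower bound, use Theorem 3.4(2) when $m\ge2d+5$, and Theorem 3.4(3) otherwise. $\square$

The constant $\frac12$ in part 1 cannot be increased. Indeed, if $d/m$ tends to a limit in $(\frac12,1]$, then $\Phi(m,d)>2^n+4^d$, which exceeds the bound in part 2.

**Theorem 4.5.** For every $\eta>0$ there is $m_0$ such that the following holds for $m\ge m_0$ and $m\le n\le(\frac32-\eta)m$. Every formal context $\mathfrak C$ of size $m\times n$ or $n\times m$, canonical or not, satisfies
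$$|L(\mathfrak C)|\cdot|L_P(\mathfrak C)|\le2^n+(m+1)2^m,$$
and the bound is attained. For $m=n$, equality holds exactly when the incidence relation is $=$ or $\ne$, up to permuting rows and columns.

*Proof.* By (1), the two factors count the formal concepts of complementary relations $R$ and $S$. These counts are unchanged by transposition. They are at most $p+2$ and $q+2$, with equality for canonical contexts. So Theorem 3.4(1) attains the bound.

Take a sequence whose product is at least the bound. Each factor is at most $2^m$, so (2) holds. As before, we may assume that the sequence is standard. By (17),
$$(p+2)(q+2)\le2^m(2^d+m+1-k+o(1)),$$
so $k=0$. One factor is then at most $2^m$ and the other at most $2^d+m+1$. If $d=0$, condition (S2) says that $R$ is the relation $\ne$, up to permutations. $\square$

**Corollary 4.6.**

1. Uniformly for $n\ge m\to\infty$, we have $F(m,n)=(1+o(1))\min\{4^m,\ 2^n+m2^m\}$.
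2. For large $m$, every Fdc with $|M|=|N|=m$ has fewer than $\sqrt m\,2^{m/2}$ necessary rules of at least one of the two kinds. This is best possible up to a constant factor.

*Proof.* (1) For $n\le2m$, combine Theorems 3.4 and 4.4. For $n>2m$, use $p,q<2^m$, and repeat columns in the construction for $n=2m$.

(2) The bound follows from $F(m,m)=m(2^m-2)$. For sharpness, put $r=\lceil(m+\log m)/2\rceil$. Start with $R$ the equality relation on an $r$-set and $S=\neg R$, and apply the doubling operation $m-r$ times. Then $p\ge r2^{m-r}$ and $q\ge2^r-2$, and both are $\Omega(\sqrt m\,2^{m/2})$. $\square$

**Example 4.7.** Some lower bound on $m$ is needed in the exact results. Index four rows and four columns modulo 4, and let $R[y]=\{y,y+1\}$ and $S=\neg R$. Then $p=q=8$, so $pq=64>56=\Phi(4,0)$. Both lattices have 10 elements, and $100>96$.

## 5. Conclusions

The necessary I-decision rules and II-decision rules are the maximal rectangles of two disjoint relations, and this limits how numerous they can be together, whatever the number of objects. For large attribute sets of sizes $m\le n$, the maximum product of their numbers has been found asymptotically in all cases, and exactly when $n\le(\frac32-\eta)m$. In the latter range the same structure theorem gives the exact maximum of $|L|\cdot|L_P|$.

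The proofs give no explicit value of $m_0$. The exact value of $F(m,n)$ remains open for small $m$ and for $n$ near or above $3m/2$. Its second-order term also remains open when $2m-n$ is bounded.
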